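# A Sharp Threshold for the Bethe Lower Bound on Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be the number of independent sets of a graph, each set $S$ counted with weight $\lambda^{|S|}$, and let $Z_B$ be its Bethe approximation. We ask when $Z_B$, and with it the value of every Belief Propagation fixed point, can be trusted as a lower bound on $Z$.

We answer this for graphs without short odd cycles. Suppose that
$$\lambda\le(500+225\sqrt5)/64\approx15.67 .$$
Then $\ln Z_B\le(1+o(1))\ln Z$ as the odd girth grows, uniformly over all graphs. Strictly below this value, the error is exponentially small in the odd girth. The degrees are arbitrary and short even cycles are allowed. For every larger $\lambda$ the statement is false, already on 6-regular graphs of large girth. We also find the exact threshold for each bound on the maximum degree.

As consequences, we locate two transitions of the hard-core model exactly for $d=3,4,5,6$. These are the activity at which the Bethe formula fails on random $d$-regular graphs, and the reconstruction threshold on the $d$-regular tree. Both equal the Kesten–Stigum bound.

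# 1 Introduction

Belief Propagation (BP) estimates the number $Z$ of independent sets of a graph by evaluating the Bethe functional at one of its stationary points. The estimate is exact on trees. Most guarantees on other graphs rest on correlation decay, which for the unweighted count stops at maximum degree 5.

Chandrasekaran, Chertkov, Gamarnik, Shah and Shin [6] asked whether the absence of short cycles can make up for larger degrees. They proved that the estimate is asymptotically exact on $n$-vertex graphs of maximum degree $d$ and girth above $8d\log_2n$. Assuming the Shortest Cycle Cover Conjecture, they also bounded its error on random 3-regular graphs.

Their girth condition forces the average degree to be at most about 2. This paper shows that one half of the conclusion, the lower bound on $Z$, needs much less. For accuracy on the logarithmic scale it suffices to exclude odd cycles up to a constant length. The only other obstacle is the activity $\lambda$ (the weight of an occupied vertex), and we determine exactly how large it may be. The unweighted count, $\lambda=1$, lies well inside the range.

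## 1.1 Prior Work

Earlier lower bounds of Bethe type come from three sources.

The first is correlation decay. Below the tree uniqueness threshold, which is of order $e/d$, Weitz [21] gave an approximation scheme for $Z$. In the same regime, Bandyopadhyay and Gamarnik [1] proved the Bethe formula for regular graphs of large girth.

The second is attractiveness. Ruozzi [16] proved a conjecture of Sudderth, Wainwright and Willsky [19], and his theorem gives $Z\ge Z_B$ on bipartite graphs. Weller and Jebara [22] reproved this for pairwise models by clamping one variable at a time. Both arguments need the whole graph to be bipartite, and graphs of large odd girth can be far from bipartite.

The third is extremal combinatorics. Davies, Jenssen, Perkins and Roberts [9] and Buys, van den Heuvel and Kang [5] gave lower bounds on $Z$ for triangle-free graphs, the latter by extending an induction of Shearer [17]. These bounds depend on the maximum or the average degree. They match the homogeneous Bethe value as that degree tends to infinity.

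For random regular graphs, there are now algorithms that count up to the replica symmetry breaking threshold [8] and sample up to the tree reconstruction threshold [11, 25]. These thresholds are defined implicitly. Cavity calculations [2] predict that for small degrees both equal the Kesten–Stigum bound [12]. For large degrees that bound is not tight [4]. Non-reconstruction is known for $\lambda\le e-1$ in all degrees [13], and in a range that grows with $d$ for large $d$ [3]. We know of no earlier determination of either threshold in closed form for any degree.

## 1.2 Our Results

For $d\ge3$, the Kesten–Stigum activity of the $d$-regular tree is
$$\lambda_{KS}(d)=\frac{q}{(1-q)^d},\qquad q=\frac1{\sqrt{d-1}} .$$
For $d\in\{3,4,\dots\}\cup\{\infty\}$, put $\lambda_*(d)=\lambda_{KS}(\min\{d,6\})$.

| $d$ | $3$ | $4$ | $5$ | $6\le d\le\infty$ |
|---|---|---|---|---|
| $\lambda_*(d)$ | $14+10\sqrt2\approx28.14$ | $9+\frac{21}4\sqrt3\approx18.09$ | $16$ | $\frac{500+225\sqrt5}{64}\approx15.67$ |

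Let $\ln Z_B$ be the maximum of the Bethe functional. Our main result (Theorem 4 and Corollary 8) is the following.

> The inequality $\ln Z_B\le(1+o(1))\ln Z$ holds uniformly over graphs of maximum degree at most $d$, as their odd girth tends to infinity, **if and only if** $\lambda\le\lambda_*(d)$.

For $\lambda<\lambda_*(d)$ the error term is exponentially small in the odd girth. Since $\ln Z\le n\ln(1+\lambda)$, odd girth $C\log n$ then gives $Z\ge(1-1/n)Z_B$. For $\lambda=1$ the constant $C$ is absolute.

The result is necessarily one-sided. For $\lambda=1$ a 4-cycle has $Z=7$ and $Z_B\approx6.85$, and one may take disjoint copies. On random graphs, however, the first moment supplies the other side. We obtain the following.

- For $d\in\{3,4,5,6\}$, the homogeneous Bethe formula gives $\lim\frac1n\ln Z$ on random $d$-regular graphs exactly when $\lambda\le\lambda_{KS}(d)$ (Theorem 7).
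- For $\lambda\le\lambda_*(\infty)$, the Bethe approximation gives the exponential growth rate of $Z$ on random lifts of every graph (Corollary 9).
- For $d\in\{3,4,5,6\}$, the reconstruction threshold is $\lambda_{KS}(d)$. For every $d$ it is at least $15.67$ (Theorem 10).

The proof has two ingredients. The first is a sharp inequality for squared BP messages, which says that the 6-regular tree is extremal among all trees. It uses the potential method familiar from correlation decay [15]. Chen, Yang, Yin and Zhang [7] previously controlled squared influences on all trees for $\lambda<e^2$, in a study of Glauber dynamics.

The second ingredient is a local form of the clamping argument of [22]. We use bipartiteness only inside a ball, and the first ingredient pays for the boundary of that ball.

## 1.3 Organization

Section 2 collects the facts we need about the Bethe functional. Section 3 proves the inequality for squared messages, with one calculation deferred to Appendix A. Section 4 proves the lower bound. Section 5 treats random graphs and shows that the threshold is sharp. Section 6 treats reconstruction.

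# 2 Background

Let $G=(V,E)$ be a finite simple graph with activities $\lambda_v>0$, and let
$$Z(G)=\sum_{S\text{ independent}}\ \prod_{v\in S}\lambda_v .$$
We write $\mathcal N(v)$ for the set of neighbors of $v$, and $\mathcal N[v]=\mathcal N(v)\cup\{v\}$. Throughout,
$$\ell(p)=-\ln(1-p),\qquad h(t)=-t\ln t-(1-t)\ln(1-t).$$

## 2.1 Bethe Approximation

Let $\mathcal P(G)$ be the set of $\mathbf x\in[0,1]^V$ with $x_u+x_v\le1$ on every edge. The Bethe functional, which is the negative of the Bethe free energy [24], is
$$F_G(\mathbf x)=\sum_{v\in V}\phi_v(x_v)-\sum_{uv\in E}I(x_u,x_v).$$
Here $\phi_v(t)=h(t)+t\ln\lambda_v$, and
$$I(a,b)=(1-a-b)\ln(1-a-b)-(1-a)\ln(1-a)-(1-b)\ln(1-b).$$

**Definition 1.** The Bethe approximation $Z_B(G)$ is given by
$$\ln Z_B(G)=\Psi(G)=\max_{\mathbf x\in\mathcal P(G)}F_G(\mathbf x).$$

The function $I$ is a mutual information, so $I\ge0$. Also $I(a,0)=0$. Hence $F_G$ reduces to $F_{G-v}$ on the face $x_v=0$, and to $\ln\lambda_v+F_{G-\mathcal N[v]}$ on the face $x_v=1$. Moreover,
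$$\Psi(G)\le\Psi(G-v)+\ln(1+\lambda_v).\tag{1}$$

**Lemma 1.** *Every maximizer of $F_G$ lies in the interior of $\mathcal P(G)$. So does every maximizer on a slice $\{x_v=t\}$ with $0<t<1$.*

*Proof.* Call a vertex free if its coordinate is not fixed. If a free $u$ has $x_u=1$, all its neighbors have coordinate $0$. Then $F_G$ depends on $x_u$ only through $\phi_u$, which is not maximal at $1$. So all coordinates are below $1$.

If $x_u+x_a=1$ on an edge, one endpoint is free. Lowering its coordinate by $\eta$ gains at least $\eta\ln(1/\eta)-O(\eta)$, which is impossible. Finally, if $x_u=0$, raising it by $\eta$ gains $\eta\ln(1/\eta)-O(\eta)$, which is again impossible. $\square$

## 2.2 Stationary Points and BP Messages

For an interior point $\mathbf x$ and an edge $ua$, put
$$p_{a\to u}=\frac{x_a}{1-x_u}\in(0,1),\qquad s_u=x_u(1-x_u).$$
Differentiation gives
$$\frac{\partial F_G}{\partial x_u}=\phi_u'(x_u)-\sum_{a\in\mathcal N(u)}\ell(p_{a\to u}).\tag{2}$$
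If this derivative vanishes, we say that $\mathbf x$ is *stationary at $u$*. In that case the BP equations hold at $u$:
$$\frac{p_{u\to b}}{1-p_{u\to b}}=\lambda_u\prod_{a\in\mathcal N(u)\setminus b}(1-p_{a\to u}),\qquad b\in\mathcal N(u).\tag{3}$$
Also, both $x_u$ and $p_{u\to b}$ are then at most $\lambda_u/(1+\lambda_u)$.

At a maximizer of $F_G$ the gradient vanishes. Subtracting $\mathbf x\cdot\nabla F_G$ from $F_G$ gives
$$\Psi(G)=\sum_v\ell(x_v)+\sum_{uv\in E}\ln\frac{(1-x_u)(1-x_v)}{1-x_u-x_v}\ \ge\ \sum_vx_v.\tag{4}$$

At any interior point, the nonzero entries of $K=-\nabla^2F_G$ are
$$K_{ua}=\frac1{1-x_u-x_a}\quad(ua\in E),\qquad K_{uu}=\frac1{s_u}+\sum_{a\in\mathcal N(u)}K_{ua}\,p_{a\to u}.\tag{5}$$
We will also use the identity
$$K_{ua}\Big(\frac1{p_{u\to a}}-p_{a\to u}\Big)=\frac1{s_u}.\tag{6}$$

# 3 Decay of Squared Messages on Every Tree

Beyond the uniqueness threshold, sums of products of messages along paths can grow exponentially. This section shows that sums of their squares decay whenever $\lambda<\lambda_*(d)$.

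**Definition 2.** A *$(d,\lambda)$-message tree* is a finite rooted tree in which each non-root vertex $u$ has at most $d-1$ children and carries a number $p_u\in[0,1)$ with
$$\frac{p_u}{1-p_u}\le\lambda\prod_{a\text{ child of }u}(1-p_a).$$
Nothing is required of the root. For $j\ge1$, put
$$M_j=\sum p_{u_1}^2\cdots p_{u_j}^2\,p_{u_{j+1}},$$
where the sum is over all descending paths $u_0,u_1,\dots,u_{j+1}$ from the root $u_0$.

**Theorem 2.** *Let $3\le d\le\infty$ and $0<\lambda<\lambda_*(d)$. There are $C_0>0$ and $\kappa\in(0,1)$, depending only on $d$ and $\lambda$, such that every $(d,\lambda)$-message tree satisfies*
$$M_j\le C_0\,\kappa^j\sum_{u\text{ child of the root}}\ell(p_u)\qquad\text{for all }j\ge1.$$

## 3.1 Proof of Theorem 2

Write $\lambda_*=\lambda_*(d)$ and $\Lambda(p)=\ln\big(\lambda_*(1-p)/p\big)$. We use the following potential.

**Lemma 3.** *There are a continuous function $U$ on $[0,1)$ and a continuous, strictly increasing function $\Phi\ge0$ on $[0,\infty)$, of at most linear growth, with these properties.*

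*(a) $U\ge\ell/2$. Also $U\le\ell+1$ if $d\le5$, and $U\le\ell$ if $d\ge6$.*

*(b) $\sum_iU(p_i)\le\Phi\big(\sum_i\ell(p_i)\big)$ for every finite list of at most $d-1$ numbers in $[0,1)$.*

*(c) $p^2\,\Phi(\Lambda(p))\le U(p)$ for $0<p\le\lambda_*/(1+\lambda_*)$.*

Put $\eta=\ln(\lambda_*/\lambda)>0$ and
$$\kappa=\sup_{0<p\le\lambda/(1+\lambda)}\frac{p^2\,\Phi(\Lambda(p)-\eta)}{U(p)}.$$
The ratio is continuous, and it is less than $1$ by (c). It tends to $0$ as $p\to0$, because $U(p)\ge p/2$. Hence $\kappa<1$.

A non-root vertex $u$ with $p_u>0$ has $\sum_a\ell(p_a)\le\Lambda(p_u)-\eta$, the sum being over its children. By (b),
$$p_u^2\sum_{a\text{ child of }u}U(p_a)\le\kappa\,U(p_u).\tag{7}$$
This is also true when $p_u=0$.

Bound the last factor in $M_j$ using $p\le2U(p)$, and apply (7) at depths $j,j-1,\dots,2$. This gives
$$M_j\le2\kappa^{j-1}\sum_{u_1}\Big[p_{u_1}^2\sum_{u_2\text{ child of }u_1}U(p_{u_2})\Big].$$
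If $d\ge6$, the bracket is at most $U(p_{u_1})\le\ell(p_{u_1})$. If $d\le5$, it is at most $4\big(1+\ln(1+\lambda)\big)\ell(p_{u_1})$. This proves Theorem 2. $\square$

## 3.2 Proof of Lemma 3

Let $k=\min\{d,6\}-1$ and $q=k^{-1/2}$, so that $\Lambda(q)=k\,\ell(q)$. Define
$$c=\frac{q(1+q)}{2(1-q)}-\ell(q),\qquad Q(p)=\frac{\ell(p)+c}{p^2}-\Lambda(p)-kc.\tag{8}$$
Then $Q(q)=0$, and
$$Q'(q)=\frac{1+q}{q^2(1-q)}-\frac{2(\ell(q)+c)}{q^3}=0 .$$
The expansion $\ell(p)/p^2=1/p+1/2+p/3+\cdots$ has positive coefficients, so
$$Q''(p)\ge\frac{2-p}{p^3}+\frac1{(1-p)^2}+\frac{6c}{p^4}.\tag{9}$$

For $k=2,3,4$ we have $c\approx0.833,\ 0.216,\ 0.057$, all in $(0,1)$. Thus $Q$ is convex, and therefore $Q\ge0$. Take $U=\ell+c$ and $\Phi(L)=L+kc$. Properties (a) and (b) are immediate, and (c) is the inequality $Q\ge0$. This settles $d\le5$.

For $k=5$ the constant $c\approx-0.0074$ is negative. This change of sign is why degree 6 is extremal: with a negative constant, additional children are no longer an advantage. The function $\ell+c$ must now be modified away from $q$, so that it stays nonnegative and covers vertices with fewer than five children. Appendix A does this. $\square$

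# 4 $Z_B$ as a Lower Bound for Graphs With Large Odd Girth

**Theorem 4.** *Let $3\le d\le\infty$ and $0<\lambda<\lambda_*(d)$. There are $C>0$ and $\kappa\in(0,1)$, depending only on $d$ and $\lambda$, such that the following holds for every integer $R\ge1$. If $G$ has maximum degree at most $d$, activities in $(0,\lambda]$, and no odd cycle of length at most $2R+1$, then*
$$\ln Z_B(G)\le(1+C\kappa^R)\ln Z(G).$$
*For $\lambda=\lambda_*(d)$, the same holds with $C\kappa^R$ replaced by a quantity that does not depend on $G$ and tends to $0$ as $R\to\infty$.*

In particular, the bound applies to the value of every BP fixed point, whether or not BP converges to it.

## 4.1 Proof of Theorem 4

First let $\lambda<\lambda_*(d)$. With the constants of Theorem 2, put
$$\varepsilon=\frac{(1+\lambda)^2C_0\,\kappa^R}{1-\kappa},\qquad\omega(t)=\frac{e^{2\varepsilon t}-1}{e^{2\varepsilon}-1}.$$
Note that $e^{-2\varepsilon}t\le\omega(t)\le t$ on $[0,1]$.

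In the next two lemmas, $G$ is as in the theorem and $v$ is any vertex. The first lemma finds a direction in which $F_G$ is barely more concave than $\phi_v$ alone.

**Lemma 5.** *Let $\mathbf x$ be an interior point that is stationary at every vertex other than $v$. There is $\mathbf z\in\mathbb R^V$ with $z_v=1$ and*
$$\mathbf z^{\mathsf T}K\mathbf z\le\frac1{s_v}+\varepsilon\sum_{u\in\mathcal N(v)}\ell(p_{u\to v}).$$

The second lemma turns this into a comparison with two smaller graphs.

**Lemma 6.** *For every $\mathbf x\in\mathcal P(G)$,*
$$F_G(\mathbf x)\le\phi_v(x_v)+\big(1-\omega(x_v)\big)\Psi(G-v)+\omega(x_v)\,\Psi(G-\mathcal N[v]).$$

We show that $\Psi(G)\le e^{2\varepsilon}\ln Z(G)$, by induction on $|V|$. The hypotheses pass to induced subgraphs, and both sides vanish when $V=\emptyset$.

Let $\mathbf x$ maximize $F_G$, choose a vertex $v$, and put $t=x_v$ and $t'=\omega(t)$. By Lemma 1,
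$$0<t'\le t\le\lambda_v/(1+\lambda_v).$$
The function $\phi_v$ is concave, vanishes at $0$, and is increasing on $[0,t]$. Hence
$$\phi_v(t)\le\frac t{t'}\,\phi_v(t')\le e^{2\varepsilon}\phi_v(t').$$
Lemma 6, the induction hypothesis and the concavity of the logarithm now give
$$\begin{aligned}e^{-2\varepsilon}\Psi(G)&\le h(t')+(1-t')\ln Z(G-v)+t'\ln\big(\lambda_vZ(G-\mathcal N[v])\big)\\&\le\ln\big(Z(G-v)+\lambda_vZ(G-\mathcal N[v])\big)=\ln Z(G).\end{aligned}$$
Since $e^{2\varepsilon}\le1+C\kappa^R$ for a suitable $C$, the first assertion follows.

Now let $\lambda=\lambda_*(d)$, and fix $0<\eta<1$. Let $G'$ be $G$ with all activities multiplied by $e^{-\eta}$. Evaluating $F_{G'}$ at a maximizer of $F_G$ and using (4), we get $\Psi(G')\ge(1-\eta)\Psi(G)$. Also $Z(G')\le Z(G)$. Apply the first assertion to $G'$, let $R\to\infty$, and then let $\eta\to0$. $\square$

## 4.2 Proof of Lemma 5

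Let $B$ be the set of vertices within distance $R$ of $v$. No edge joins two vertices of $B$ at the same distance from $v$, since that would produce an odd cycle of length at most $2R+1$.

Give a walk $v=u_0,u_1,\dots,u_j$ the weight $\prod_{i=1}^jp_{u_i\to u_{i-1}}$. For $u\in B$, let $y_u$ be the largest weight of a walk from $v$ to $u$ inside $B$. All messages are below $1$, so the maximum is attained on a self-avoiding path, and $y_v=1$. Put $y_u=0$ outside $B$. The vector $\mathbf y$ has two properties:

1. $y_a\ge p_{a\to u}\,y_u$ for all adjacent $a,u\in B$.
2. Each $u\in B\setminus\{v\}$ has a neighbor $a\in B$ with $y_u=p_{u\to a}\,y_a$, namely its predecessor on an optimal path.

Let $z_u=(-1)^{\operatorname{dist}(v,u)}y_u$ on $B$, and $z_u=0$ elsewhere. Then $z_uz_a=-y_uy_a$ on every edge. By (5),
$$\mathbf z^{\mathsf T}K\mathbf z=\sum_{u\in B}y_u\Big[\frac{y_u}{s_u}-\sum_{a\in\mathcal N(u)}K_{ua}\big(y_a-p_{a\to u}\,y_u\big)\Big].$$
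By property 1, the terms of the inner sum with $a\in B$ are nonnegative. If $u\ne v$, the term supplied by property 2 equals $y_u/s_u$, by (6). Therefore
$$\mathbf z^{\mathsf T}K\mathbf z\le\frac1{s_v}+\sum_{\substack{ua\in E\\u\in B,\ a\notin B}}K_{ua}\,p_{a\to u}\,y_u^2.\tag{10}$$

In the last sum neither $u$ nor $a$ is $v$, because $R\ge1$. Stationarity at these two vertices gives
$$K_{ua}=\frac1{(1-x_u)(1-p_{a\to u})}\le(1+\lambda)^2 .$$

Consider the tree of self-avoiding paths in $G$ that start at $v$. Label the path $u_0,\dots,u_j$ by $p_{u_j\to u_{j-1}}$. No such path returns to $v$, so (3) applies at its endpoint. Dropping factors from (3) only increases its right side. Thus this is a $(d,\lambda)$-message tree.

To each pair $(u,a)$ in (10), assign an optimal path to $u$ followed by the step to $a$. These paths are distinct and self-avoiding, and each has at least $R+1$ edges. The sum in (10) is therefore at most $(1+\lambda)^2\sum_{j\ge R}M_j$. Theorem 2 completes the proof. $\square$

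## 4.3 Proof of Lemma 6

If $v$ is isolated, then $F_G=\phi_v+F_{G-v}$ and the claim is clear. Otherwise put
$$D=\Psi(G-v)-\Psi(G-\mathcal N[v]).$$
The second term is the maximum of $F_{G-v}$ on a boundary face, so $D>0$ by Lemma 1. We must show that
$$H(\mathbf x)=F_G(\mathbf x)-\phi_v(x_v)+D\,\omega(x_v)$$
is at most $\Psi(G-v)$ on $\mathcal P(G)$. This holds on the faces $x_v=0$ and $x_v=1$. So it suffices to rule out a maximizer $\mathbf x$ of $H$ with $t=x_v\in(0,1)$.

Such a point maximizes $F_G$ on its slice. By Lemma 1 it is interior, so $\nabla H(\mathbf x)=0$. Thus $\mathbf x$ is stationary at every vertex other than $v$, and (2) gives
$$\sum_{u\in\mathcal N(v)}\ell(p_{u\to v})=D\,\omega'(t).$$
Take $\mathbf z$ from Lemma 5. Since $\phi_v''(t)=-1/s_v$ and $\omega''=2\varepsilon\omega'$,
$$\mathbf z^{\mathsf T}\,\nabla^2H\,\mathbf z=-\mathbf z^{\mathsf T}K\mathbf z+\frac1{s_v}+D\,\omega''(t)\ \ge\ \varepsilon D\,\omega'(t)>0.$$
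This is impossible at an interior maximum. $\square$

# 5 Correctness of the Bethe Formula: Random Regular Graphs

In this section all activities equal $\lambda$. On a graph with $n$ vertices and average degree $d$, the constant vector $\alpha\mathbf 1$ has $F_G(\alpha\mathbf 1)=nf(\alpha)$, where
$$f(\alpha)=h(\alpha)+\alpha\ln\lambda-\tfrac d2\,I(\alpha,\alpha),\qquad0\le\alpha\le\tfrac12 .$$
By (2), $f$ has a unique maximizer $\alpha_*=p/(1+p)$, where $p\in(0,1)$ solves
$$\lambda=\frac p{(1-p)^d}.\tag{11}$$
Write $f_*=f(\alpha_*)$. Note that $\lambda>\lambda_{KS}(d)$ if and only if $(d-1)p^2>1$.

**Theorem 7.** *Fix an integer $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $n$ vertices.*

*(a) If $\lambda\le\lambda_*(d)$, then $\frac1n\ln Z(G)\to f_*$ in probability.*

*(b) If $\lambda>\lambda_{KS}(d)$, there is $\delta>0$ such that $\frac1n\ln Z(G)\le f_*-\delta$ with probability tending to $1$.*

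For $d\le6$ the two parts cover every activity. Part (b) follows the spectral idea of Shriver [18], who treated Markov chains on random regular graphs of even degree. We include a proof that covers every degree.

We use standard facts about the configuration model [23]. The expected number of cycles of any fixed length is bounded. For fixed $g\ge3$, the probability of having girth at least $g$ stays bounded away from $0$. Conditioned on being simple, the graph is uniform.

In this model, the expected total weight of the independent sets of size $m$ is
$$\lambda^m\binom nm\frac{(d(n-m))!}{(d(n-2m))!}\cdot\frac{(d(n-2m)-1)!!}{(dn-1)!!}\ \le\ n^{O(1)}e^{nf(m/n)},\tag{12}$$
by Stirling's formula.

**Corollary 8.** *Let $3\le d\le\infty$ and $\lambda>\lambda_*(d)$. There is $\delta>0$ such that, for every $g$, some $\min\{d,6\}$-regular graph of girth at least $g$ has $\ln Z_B\ge(1+\delta)\ln Z$.*

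*Proof.* Apply Theorem 7(b) in degree $\min\{d,6\}$. Its conclusion and the girth condition hold together with positive probability for large $n$. Every such graph has $\ln Z_B\ge nf_*$. $\square$

## 5.1 Proof of Theorem 7(a)

The upper bound follows from (12) and Markov's inequality.

For the lower bound, fix $R$ and delete one vertex from each cycle of length at most $2R+1$. With probability tending to $1$, only $o(n)$ vertices are deleted. By (1), the remaining graph $G'$ has $\Psi(G')\ge nf_*-o(n)$. Also $Z(G)\ge Z(G')$. Apply Theorem 4 to $G'$, and then let $R\to\infty$. $\square$

The same argument handles inhomogeneous ensembles. A random $N$-lift $G_N$ of a graph $G$ replaces each vertex by $N$ copies, and each edge by an independent uniform perfect matching between the two sets of copies.

**Corollary 9.** *If $G$ has maximum degree at most $d$ and $\lambda\le\lambda_*(d)$, then $\frac1N\ln Z(G_N)\to\ln Z_B(G)$ in probability.*

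*Proof.* Vontobel [20] proved that $\limsup_N(\mathbb E\,Z(G_N))^{1/N}=Z_B(G)$, which gives the upper bound. Lifting a maximizer of $F_G$ shows that $\Psi(G_N)\ge N\Psi(G)$. The expected number of cycles of each fixed length in $G_N$ is bounded, so the deletion argument above gives the lower bound. $\square$

## 5.2 Proof of Theorem 7(b)

Put $k=d-1$. Since $kp^2>1$, we can fix $r\ge2$ with
$$dk^{r-1}\alpha_*(1-\alpha_*)\,p^r>5rk^{r/2}.\tag{13}$$
For $S\subseteq V$ with $|S|=\alpha n$, let $\xi=\mathbf 1_S-\alpha\mathbf 1$ and
$$X(S)=\sum\xi(u_0)\,\xi(u_r).$$
The sum is over the $ndk^{r-1}$ non-backtracking walks $u_0,\dots,u_r$. We show that $X$ is small for every set, but large for the sets that dominate (12).

*A bound for every set.* On a simple graph with adjacency matrix $A$, we have $X(S)=\xi^{\mathsf T}P_r(A)\xi$. Here $P_r$ is the non-backtracking polynomial, which satisfies
$$P_r(2\sqrt k\cos\vartheta)=k^{r/2}\,\frac{\sin((r+1)\vartheta)-k^{-1}\sin((r-1)\vartheta)}{\sin\vartheta}.$$
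So $|P_r|\le2rk^{r/2}$ on $[-2\sqrt k,2\sqrt k]$.

Friedman's theorem [10] states that, for each $\eta>0$, with probability tending to $1$ all eigenvalues of $A$ on $\mathbf 1^\perp$ have absolute value at most $2\sqrt k+\eta$. We have $\xi\perp\mathbf 1$ and $\|\xi\|^2\le n$. Hence, with probability tending to $1$,
$$|X(S)|\le3rk^{r/2}n\qquad\text{for all }S.\tag{14}$$

*The sets that dominate the first moment.* Fix $S$ with $\alpha$ close to $\alpha_*$, and condition the configuration model on $S$ being independent. The conditioned pairing can be generated from a uniform ordering of the half-edges outside $S$. The first $d|S|$ of them are paired with the half-edges of $S$, and the rest are paired consecutively.

Expose the pairing along one walk. From $S$ the walk always leaves $S$. From outside, it enters $S$ with probability $\alpha/(1-\alpha)+O(1/n)$. It meets a previously exposed half-edge with probability $O(1/n)$. Therefore
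$$\mathbb E\,X(S)=ndk^{r-1}\alpha(1-\alpha)\Big(\frac{-\alpha}{1-\alpha}\Big)^r+O(1).$$
By (13), there is $\eta'>0$ such that $|\mathbb E\,X(S)|\ge4rk^{r/2}n$ whenever $|\alpha-\alpha_*|\le\eta'$ and $n$ is large.

A transposition of the ordering changes at most two pairs, so it changes $X(S)$ by $O(1)$. By Azuma's inequality for random permutations, such a set $S$ satisfies the bound in (14) with conditional probability $e^{-\Omega(n)}$.

*Conclusion.* Let $Z'$ be the total weight of the independent sets that satisfy the bound in (14). Use the last estimate for sizes with $|\alpha-\alpha_*|\le\eta'$, and the uniqueness of the maximizer of $f$ for the other sizes. Together with (12), this gives $\mathbb E\,Z'\le e^{n(f_*-2\delta)}$ for some $\delta>0$ and all large $n$.

By Markov's inequality, $Z'\le e^{n(f_*-\delta)}$ with probability tending to $1$. The same is true after conditioning on simplicity. On the event (14) we have $Z=Z'$. $\square$

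# 6 The Reconstruction Threshold

The homogeneous hard-core measure on the $d$-regular tree is generated as follows, with $p$ as in (11). The root $o$ is occupied with probability $\alpha_*$. Children of an occupied vertex are vacant. Children of a vacant vertex are occupied independently with probability $p$.

Let $\sigma$ be the indicator of the occupied set, and let $W_r$ be the set of vertices at depth $r$. *Non-reconstruction* means that $\operatorname{Var}\mathbb E[\sigma_o\mid\sigma_{W_r}]\to0$ as $r\to\infty$. By the Kesten–Stigum theorem [12], it fails when $(d-1)p^2>1$.

**Theorem 10.** *For every integer $d\ge3$ and every $\lambda<\lambda_*(d)$,*
$$\operatorname{Var}\mathbb E[\sigma_o\mid\sigma_{W_r}]=O(r\kappa^r),$$
*with $\kappa<1$ as in Theorem 2. Hence the reconstruction threshold equals $\lambda_{KS}(d)$ for $d\in\{3,4,5,6\}$.*

*Proof.* We reveal the leaves in random order, as in the pinning argument of [14].

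Let $r\ge2$. Up to depth $r$, the process is a hard-core model with activity $\lambda$ at internal vertices and activity $p/(1-p)\le\lambda$ on $W_r$. Condition on the spins of any subset of $W_r$. The remaining spins again form a hard-core model, in which the revealed leaves and the parents of revealed occupied leaves have activity $0$.

In this model, let $p_u$ be the occupation probability of $u$ in its own subtree. These numbers form a $(d,\lambda)$-message tree. For an unrevealed leaf $w$, reached by the path $o,u_1,\dots,u_r=w$, the Markov property gives
$$|\operatorname{Cov}(\sigma_o,\sigma_w)|=\operatorname{Var}(\sigma_o)\,p_{u_1}\cdots p_{u_r},\qquad\operatorname{Var}(\sigma_w)\ge\frac{p_{u_r}}{(1+\lambda)^2}.$$
So, under every such conditioning, Theorem 2 yields
$$\sum_{w\text{ unrevealed}}\frac{\operatorname{Cov}(\sigma_o,\sigma_w)^2}{\operatorname{Var}(\sigma_w)}\le(1+\lambda)^2M_{r-1}\le C'\kappa^r,\tag{15}$$
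where $C'$ depends only on $d$ and $\lambda$.

Now reveal $W_r$ in a uniformly random order, independent of $\sigma$. The conditional mean of $\sigma_o$ is a martingale. Since $\sigma_w$ is binary, revealing $w$ gives an increment whose mean square is the corresponding term of (15). When $j$ leaves remain, the next increment therefore has mean square at most $C'\kappa^r/j$. Summing over $j$ bounds the variance by $C'\kappa^r(1+\ln|W_r|)=O(r\kappa^r)$. $\square$

For $d\le6$, Theorems 7 and 10 leave no gap between reconstruction and the failure of the Bethe formula. The sampler of [25] runs in polynomial time on random $d$-regular graphs whenever $\lambda$ is below the reconstruction threshold. For $d=3$ it therefore works for all $\lambda<14+10\sqrt2$.

# A Proof of Lemma 3 for $d\ge6$

Here $k=5$, $q=1/\sqrt5=0.4472\ldots$ and $\ln\lambda_*=2.7519\ldots$. With $c$ and $Q$ as in (8), put
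$$\gamma=-c=\ln\frac{5+\sqrt5}4-\frac{5+3\sqrt5}{20}=0.00737\ldots,\qquad\theta=\frac\gamma{0.3}<0.025 .$$
Define
$$U(p)=(1-\theta)\,\ell(p)+\theta\min\big\{(\ell(p)-0.3)_+,\ 0.34\big\},$$
$$\Phi(L)=(1-\theta)L+\theta\max\{L-1.5,\ 1.36\}.$$

**Property (a).** This holds because $(1-\theta)\ell\le U\le\ell$.

**Property (b).** Let $L=\sum_i\ell(p_i)$. If at most four of the $\ell(p_i)$ exceed $0.3$, the minima in $U$ add up to at most $4\cdot0.34=1.36$. Otherwise they add up to at most $L-5\cdot0.3$. So (b) holds for lists of any length.

**Property (c).** Since $0.3\,\theta=\gamma$, we have
$$U\ge\ell-\gamma-\theta(\ell-0.64)_+,\qquad\Phi(L)=L-5\gamma+\theta(2.86-L)_+ .$$
Consequently,
$$\frac{U(p)}{p^2}-\Phi(\Lambda(p))\ge Q(p)-\theta J(p),\qquad J(p)=\frac{(\ell(p)-0.64)_+}{p^2}+\big(2.86-\Lambda(p)\big)_+.\tag{16}$$
We have $\ell(0.47)=0.634\ldots$ and $\Lambda(0.47)=2.872\ldots$. Hence $J=0$ on $(0,0.47]$.

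For $p\ge0.2$, inequality (9) and $\gamma<0.0075$ give
$$Q''(p)\ge\frac{1.775-p}{p^3}+\frac1{(1-p)^2}\ge8 .$$
Indeed, the first term exceeds $8$ on $[0.2,0.5]$, both terms are at least $4$ on $[0.5,0.65]$, and the second exceeds $8$ on $[0.65,1)$. As $Q(q)=Q'(q)=0$, it follows that
$$Q(p)\ge4(p-q)^2\qquad\text{for }0.2\le p<1.\tag{17}$$

Since $\lambda_*/(1+\lambda_*)<0.95$, three cases cover the range of (c).

*Case $0<p\le0.2$.* Here $\Lambda(p)>2.86$, so $\Phi(\Lambda(p))\le\Lambda(p)\le\ln(16/p)$. Also $p\ln(16/p)\le0.2\ln80<0.9$. Therefore
$$p^2\,\Phi(\Lambda(p))<0.9\,p<(1-\theta)\,\ell(p)\le U(p).$$

*Case $0.2\le p\le0.47$.* Here $J(p)=0$, and (c) follows from (16) and (17).

*Case $0.47\le p\le0.95$.* Put $t=p-0.47$. From the derivatives of $\ell$ and $\Lambda$,
$$J(p)\le\int_{0.47}^pm(u)\,du,\qquad m(u)=\frac1{u^2(1-u)}+\frac1{u(1-u)}=\frac1{u^2}+\frac2u+\frac2{1-u}.$$
The function $m$ is convex, with $m(0.47)<13$, $m(0.75)<13$ and $m(0.95)<44$. By (17), $Q(p)\ge4(t+0.022)^2$.

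- If $t\le0.28$, then $\theta J(p)\le0.325\,t$, while $Q(p)\ge16\cdot0.022\,t=0.352\,t$.
- If $t\ge0.28$, then $\theta J(p)\le1.1\,t$, while $Q(p)\ge4t^2\ge1.12\,t$.

In both situations $Q(p)\ge\theta J(p)$, and (16) gives (c). $\square$
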